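# Sharp Identification of Treatment Effects under Coupled Confounding and Collider Biases with an Unknown Selection Mechanism

Claude

*Autonomous unpublished manuscript*

## Abstract

Confounding bias and collider bias are coupled when a hidden cause of the treatment and the outcome also influences whose outcome is recorded. A recent theorem asserts that an Instrumental Variable (IV) and a Selection IV (SIV) then identify the treatment effect, provided that selection follows a separable logistic model. We show that this assertion needs a further condition: the response rates generated by the SIV must accumulate somewhere in $(0,1]$. Under this condition, we prove identification without separability, a known link function, monotonicity, or large support. Selection need only depend analytically on an unknown index of the instruments. The condition is exact: under standard IV assumptions, it is necessary and sufficient at every separable model with a noisy outcome. We also show that a discrete SIV suffices when the confounder has $K$ latent classes. In that case $2K^2$ levels always identify the effect. Under rank and support conditions, three levels generically identify it for every $K$, while two generically fail for $K\ge4$.

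## 1 Introduction

Observational studies of treatment effects face two distinct sources of error. Let $T$ be the treatment, $Y$ the outcome, $X$ the covariates, $U$ the unmeasured confounders, and $S$ the indicator that $Y$ is recorded. The path $T\leftarrow U\to Y$ produces confounding bias, which an IV $Z$ can remove (Angrist et al., 1996). Conditioning on $S=1$ along $T\to S\leftarrow Y$ produces collider bias, which an SIV $V$ can remove (Sun et al., 2018). An edge $U\to S$ couples the two.

The paper introducing DualDebiasIV (Anonymous, n.d.), which we call the DDIV paper, studies this coupling. Its Theorem 3.3 asserts that $\mathbb E[Y\mid do(T=t),X]$ is identified by a relevant IV and a relevant SIV if effects are homogeneous and the log-odds of selection equal $q(X,T,V)+h(U,X,T,Y)$.

Its running example, in which students receive an incentive to report their grades, raises two questions. First, separability requires the incentive to shift the log-odds of reporting equally for motivated and unmotivated students. Yet people differ in their sensitivity to payment, and small payments can be counterproductive (Gneezy and Rustichini, 2000). Can separability be removed? Second, a survey may offer only a few different incentives. How many are needed?

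The second question exposes an error. Relevance of the SIV is insufficient, and the DDIV theorem is false as stated (Example 2.5). Any strengthening must therefore also supply the missing hypothesis. Our contributions are as follows:

- We identify the treatment effect under an unknown, nonseparable, and possibly nonmonotone selection mechanism, whenever the response rates accumulate in $(0,1]$. With a similar condition on the treatment, we also remove homogeneity and identify the entire interventional distribution (Theorem 3.4).
- We prove that this condition is necessary at every separable model with a noisy outcome (Theorem 3.6). Among such models with a complete IV, our theorem thus covers every case in which the DDIV conclusion is true.
- We prove that $2K^2$ SIV levels suffice for a confounder with $K$ classes, with no exceptional parameters (Theorem 3.7).
- We show that a sufficiently informative treatment IV lowers the generic requirement to three levels, independently of $K$, and that three is optimal for $K\ge 4$ (Theorem 3.8).

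## 2 Preliminaries

### 2.1 Problem Setup

Let $D$ be the set of all instruments. The *observed law* is the law of $(X,D,T,S,SY)$. The outcome is real, and the other variables take values in standard Borel spaces.

A *model* consists of a law for $(U,X,D,T,Y,S)$ and a kernel $\nu(dy\mid u,x,t)$ with finite means. The kernel gives the outcome distribution of a unit with $(U,X)=(u,x)$ whose treatment is set to $t$. The interventional law of $Y$ is $\int\nu(\cdot\mid u,x,t)\,d\mathbb P(u\mid x)$, and its mean is
$$f(t,x)=\mathbb E[Y\mid do(T=t),X=x].$$
We assume that $Y$ and $f(T,X)$ are integrable.

A quantity is *identified* at a model, within a class, if it has the same value in every model of the class with the same observed law. Unless otherwise specified, the class is defined by the stated assumptions. Functions and conditional laws are identified up to null sets.

### 2.2 Instrumental Variable

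**Assumption 2.1. Instrument Set Assumption.** (1) **Exclusion**: given $(U,X,D,T)$, the outcome has law $\nu(\cdot\mid U,X,T)$. (2) **Unconfounded**: $D\perp\!\!\!\perp U\mid X$. (3) **Treatment instrument**: there is a known function $Z$ of $D$ such that $T\perp\!\!\!\perp D\mid U,X,Z$.

We call $C=(X,T,Z)$ the *cell* of a unit. Under Assumption 2.1, the law of $(U,T,Y)$ given $(X,D)$ depends only on $(X,Z)$. Hence
$$(U,Y)\perp\!\!\!\perp D\mid C.\tag{1}$$

**Assumption 2.2. Homogeneity Assumption.** There is a function $g$ such that $\int y\,\nu(dy\mid u,x,t)=f(t,x)+g(u,x)$.

**Assumption 2.3. Completeness Assumption.** If $\delta(T,X)$ is integrable and $\mathbb E[\delta(T,X)\mid X,Z]=0$, then $\delta(T,X)=0$ almost surely.

Assumption 2.2 says that treatment contrasts do not vary with $U$. Assumption 2.3 is the usual nonparametric form of IV relevance (Newey and Powell, 2003). For binary $T$, it says only that $\mathbb P(T=1\mid X=x,Z)$ is nonconstant for almost every $x$.

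The definition of $f$ gives $\mathbb E[g(U,X)\mid X]=0$. Assumptions 2.1 and 2.2 therefore imply
$$\mathbb E[Y-f(T,X)\mid X,Z]=0.\tag{2}$$
Under completeness, Equation (2) determines $f$ once the law of $(X,Z,T,Y)$ is known. The difficulty is to recover this law.

### 2.3 Selection Instrumental Variable

**Definition 2.4. Separable Model.** A model is separable if it satisfies Assumptions 2.1 and 2.2 with $D=(Z,V)$, $D\perp\!\!\!\perp(U,X)$, and $V\perp\!\!\!\perp(U,X,Z,T,Y)$, and if
$$\mathbb P(S=1\mid U,X,D,T,Y)=\operatorname{expit}\big(q(X,T,V)+h(U,X,T,Y)\big)$$
for real measurable $q$ and $h$. Here $\operatorname{expit}(r)=1/(1+e^{-r})$. We denote this class by $\mathcal S$.

This is the model of the DDIV paper, with its independence assumptions read in their strongest form. Its remaining relevance and overlap assumptions are properties of the observed law, so observationally equivalent models share them.

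**Example 2.5. Relevance Does Not Imply Identification.** Omit $X$. Let $U,Z,V$ be independent fair coins, and let $\mathbb P(T=1\mid U,Z,V)=(1+Z)/3$. Let $Y$ be binary and independent of $(U,Z,V)$ given $T$. When $T=0$, generate $Y$ and $S$ as independent fair coins. When $T=1$, consider two models:

- In Model I, $\mathbb P(Y=1\mid T=1)=21/46$. The selection probability is $23/70$ if $V=0$ and $23/30$ if $V=1$.
- In Model II, $\mathbb P(Y=1\mid T=1)=1/2$. The selection odds are $5\cdot9^{V-1}$ if $Y=0$ and $9^{V+U-1}$ if $Y=1$.

Both models give the following probabilities.

| | $V=0$ | $V=1$ |
|---|---|---|
| $\mathbb P(Y=1,S=1\mid T=1,V)$ | $3/20$ | $7/20$ |
| $\mathbb P(Y=0,S=1\mid T=1,V)$ | $5/28$ | $5/12$ |

They satisfy all hypotheses of the DDIV theorem and have the same observed law, but their treatment effects differ by $1/23$. The gap lies in Appendix B.2 of that paper. It equates two candidate models at each value of $(U,Y)$, whereas the data equate only their integrals over $U$.

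## 3 Theory

### 3.1 Identification

We replace separability by a regularity condition on the response curve of each unit.

**Definition 3.1. Analytic Response Family.** Let $\mu$ be a probability measure. A measurable function $G(r;w)\in(0,1)$, with $r\in\mathbb R$, is an analytic response family under $\mu$ if:

1. For almost every $w$, $G(r;w)$ tends to $0$ as $r\to-\infty$ and to $1$ as $r\to+\infty$.
2. Every real $r_0$ is the center of a complex disc to which $G(\cdot;w)$ extends holomorphically for almost every $w$, with modulus bounded by a $\mu$-integrable function of $w$.

**Assumption 3.2. Analytic Selection Assumption.** For unknown measurable functions $G$ and $q$,
$$\mathbb P(S=1\mid U,X,D,T,Y)=G\big(q(C,D);U,Y,C\big).$$
For almost every $c$, $G(\cdot;\cdot,c)$ is an analytic response family under the law of $(U,Y)$ given $C=c$.

The index $q$ need not be continuous, and its range may be arbitrarily short. Since $|\operatorname{expit}(\zeta)|\le1$ for $|\operatorname{Im}\zeta|\le\pi/2$, every separable model satisfies Assumption 3.2. So does
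$$G(r)=\operatorname{expit}(h+b_1r+\dots+b_mr^m),$$
where $m$ is odd, $h$ is an arbitrary function of $(U,Y,C)$, and the $b_i$ are bounded functions of $(U,Y,C)$ with $b_m>0$. Here the same incentive can encourage some units and discourage others. The probit link may replace the logistic link, and the analyst need not know which is used.

**Assumption 3.3. Rich Response Assumption.** Let $\rho=\mathbb P(S=1\mid X,T,D)$ be the *response rate*. For almost every $c$, the support of $\rho$ given $C=c$ has an accumulation point in $(0,1]$.

This condition concerns only the observed law. It holds, for example, if the response rates fill any interval.

**Theorem 3.4.** *Under Assumptions 2.1, 3.2, and 3.3, the following hold.*

1. *The law of $(X,D,T,Y,S)$ is identified.*
2. *If Assumptions 2.2 and 2.3 also hold, then $\mathbb E[Y\mid do(T=t),X]$ is identified.*
3. *Suppose instead that $T$ is binary and $\mathbb P(T=1\mid U,X,D)=G_0(q_0(X,Z);U,X)$ for unknown $G_0,q_0$. Suppose that, for almost every $x$, $G_0(\cdot;\cdot,x)$ is an analytic response family under the law of $U$ given $X=x$, and the support of $\mathbb P(T=1\mid X,Z)$ given $X=x$ accumulates in $(0,1)$. Then both interventional laws of $Y$ given $X$ are identified, without homogeneity.*

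*Proof.* Within a cell, the pairs $(\rho,\mathbb P(Y\le y,S=1\mid C,D))$ lie on an analytic plane curve that ends at $(1,\mathbb P(Y\le y\mid C))$. The parametrization is unknown, and the curve may cross itself, have cusps, or retrace its path. We lift two candidate curves to a common one-dimensional manifold and show that they approach the same end. This gives (1). Equation (2) gives (2), and a second application of the curve argument gives (3). See Appendix B.1 for the full proof. $\square$

Analytic extrapolation in selection models is an existing idea (Arellano and Bonhomme, 2017; Gautier, 2020). When the average response curve has positive derivative, the observed rate $\rho$ is an analytic coordinate, and our argument reduces to that idea. The new step is continuation when no such coordinate is available.

### 3.2 Necessity

We now show that Assumption 3.3 cannot be weakened, even if separability and the logistic link are known to hold.

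**Assumption 3.5. Outcome Noise Assumption.** The separable model satisfies one of two conditions. (1) **Unbounded noise**: every $\nu(\cdot\mid u,x,t)$ has support unbounded above and below. (2) **Bounded noise**: for some $\epsilon_0>0$, every $\nu(\cdot\mid u,x,t)$ is supported in $[-1/\epsilon_0,1/\epsilon_0]$ and has variance at least $\epsilon_0$, and $q+h\le1/\epsilon_0$.

The first case includes additive Gaussian noise. The second accommodates binary outcomes.

Call $(x,t)$ *sparse* if the support of $q(x,t,V)$ has finitely many points in every half-line $[a,\infty)$. Within a cell of a separable model, $\rho$ is the image of $q$ under an increasing homeomorphism from $\mathbb R$ to $(0,1)$. Thus Assumption 3.3 fails exactly when $(X,T)$ is sparse with positive probability.

**Theorem 3.6.** *At every separable model satisfying Assumptions 2.3 and 3.5, $f$ is identified within $\mathcal S$ if and only if Assumption 3.3 holds.*

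*Moreover, under Assumption 3.5(1), let $\delta(t,x)$ be any measurable function that vanishes outside the sparse pairs and has $\delta(T,X)$ integrable. Then some model in $\mathcal S$ has the same observed law and causal mean $f+\delta$.*

*Proof.* Sufficiency follows from Theorem 3.4. For necessity, we move the values of $q$ far apart and compensate exactly by changing the latent distribution of $h$. This makes room for rarely responding units, whose outcomes can shift the mean. The construction preserves every independence assumption and homogeneity. Appendix B.2 gives the details. $\square$

The theorem concerns each model individually. For example, with Gaussian outcome noise and a finitely supported SIV, *every* integrable function is compatible with the data as the causal mean. Infinitely many SIV levels do not help if their response rates accumulate only at zero.

### 3.3 Finitely Many Confounder Classes

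The alternatives in Theorem 3.6 use an unrestricted latent variable. Let $\mathcal S_K$ be the class of separable models with $U\in\{1,\dots,K\}$. The functions $q$ and $h$ remain unrestricted.

**Theorem 3.7.** *Consider a model in $\mathcal S_K$. If the support of $\rho$ has at least $2K^2$ points in almost every cell, then the law of $(X,D,T,Y,S)$ is identified within $\mathcal S_K$. Under Assumption 2.3, so is $f$.*

*Proof.* Two different outcome laws would produce two distinct irreducible curves of bidegree at most $(K,K)$. These would meet at the origin and at one point for each SIV level, contradicting Bézout's theorem. See Appendix B.3. $\square$

For $K=1$, this recovers identification in the separable model of Sun et al. (2018) with a binary SIV.

The treatment IV can reduce the number of levels further. Given $T$, it is associated with $U$ through $Z\to T\leftarrow U$, so its values produce different mixtures of the same latent classes.

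**Theorem 3.8.** *Omit covariates. Let $T$ be binary, and let $Z,V,Y$ take finitely many values, at least $K^2$ of them for $Y$. Fix all components of a model in $\mathcal S_K$ except $h$. Suppose that Assumption 2.3 holds and that every value of $(U,Z,V,T,Y)$ has positive probability. For each $t$, suppose that $q(t,\cdot)$ is injective and the matrix $\big(\mathbb P(U=u,T=t\mid Z=z)\big)_{z,u}$ has rank $K$.*

*Then, for every $h$ outside a closed set of Lebesgue measure zero:*

1. *If $V$ has at least three levels, $f$ is identified within $\mathcal S_K$.*
2. *If $V$ has two levels and $K\ge4$, the values of $f(1)-f(0)$ among observationally equivalent models in $\mathcal S_K$ contain an open interval.*

*Proof.* Variation in $Z$ reveals the linear span of the class-specific distributions of recorded outcomes. Three SIV levels impose quadratic equations that single out the classes within this span. With two levels these equations are absent, and the submersion theorem produces alternative effects. The complete argument is in Appendix B.4. $\square$

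Part (1) excludes all competitors in $\mathcal S_K$, including nongeneric ones and those that violate the rank condition.

## 4 Conclusion

Under coupled biases, a separable logistic model is neither necessary nor sufficient for identification. Accumulating response rates identify the effect under a much broader selection mechanism, and they are necessary in separable models with noisy outcomes. With finitely many confounder classes, a discrete SIV is enough.

The results have three limitations. (1) They concern identification. Analytic extrapolation can be statistically unstable, and we claim no estimation rate. (2) Necessity is proved under Assumption 3.5, which excludes outcomes determined by $(U,X,T)$. (3) We do not determine whether $2K^2$ is optimal, or whether two levels generically suffice in Theorem 3.8 for $K=2,3$.

## A Related Work

**Methods for confounding bias.** The passage from Equation (2) to $f$ is standard nonparametric IV theory (Newey and Powell, 2003). The rank condition in Theorem 3.8 resembles those used for proxies of a confounder (Miao et al., 2018). The proof recovers special vectors in a subspace by linearizing quadratic equations, a technique from tensor decomposition (De Lathauwer, 2006; Johnston et al., 2023). In our problem, the equations themselves contain an unknown parameter.

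**Methods for selection bias.** Instruments for selection go back to Heckman (1979). Sun et al. (2018) identify the separable logistic model without a latent variable. Zhang et al. (2025) allow a latent variable and a binary instrument, but require the nonresponse probability to factor multiplicatively. That model is not nested with ours.

Arellano and Bonhomme (2017) use analyticity of a copula in a threshold selection model. Gautier (2020) is closest to Theorem 3.4. He uses quasi-analytic continuation in a threshold model, which is monotone, and in a random coefficient model, which permits nonmonotonicity. In both, continuation takes place in an observed variable: a transform of the response rate or of the instrument. Theorem 3.4 allows nonmonotonicity together with an unknown measurable index. It does not contain all of his models, which allow quasi-analytic functions and slopes of either sign.

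Changing unrecorded outcomes to obtain nonidentification is the idea behind Manski's (1989) bounds. Theorem 3.6 carries it out while preserving an exact logistic form.

**Methods for both biases.** Li et al. (2024) treat the two biases without the edge $U\to S$. Fricke et al. (2020) combine a discrete treatment instrument with a richly supported nonresponse instrument, assuming additive separability of observed and unobserved determinants of the outcome. Parts (1) and (3) of Theorem 3.4 impose no such outcome restriction.

## B Proofs

### B.1 Proof of Theorem 3.4

Call a real analytic map $\gamma=(p,m):\mathbb R\to(0,1)\times\mathbb R$ *admissible* if $p(-\infty)=0$, $p(+\infty)=1$, and $m$ has a finite limit $\theta(\gamma)$ at $+\infty$.

If $G$ is an analytic response family under $\mu$ and $\phi$ is bounded and measurable, then
$$\gamma(r)=\left(\int G(r;w)\,d\mu(w),\ \int\phi(w)G(r;w)\,d\mu(w)\right)\tag{3}$$
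is admissible, with $\theta(\gamma)=\int\phi\,d\mu$. Indeed, Cauchy's estimates permit termwise integration of the Taylor series, and dominated convergence gives the limits.

**Lemma B.1.** *Let $\gamma,\tilde\gamma$ be admissible. If, for some $\epsilon>0$, their images share infinitely many points with first coordinate at least $\epsilon$, then $\theta(\gamma)=\theta(\tilde\gamma)$.*

*Proof.* Choose distinct common points $\gamma(r_n)=\tilde\gamma(\tilde r_n)$ whose first coordinates converge to $p_*\in[\epsilon,1]$.

Suppose $p_*=1$. Both first coordinates are bounded away from $1$ on every half-line $(-\infty,R]$. Thus $r_n,\tilde r_n\to+\infty$, and the conclusion follows.

Suppose $p_*<1$. Both parameter sequences are then bounded. Passing to a subsequence, assume $r_n\to r_*$, $\tilde r_n\to\tilde r_*$, and $\gamma(r_n)\ne\gamma(r_*)$. We use a real version of the classical construction of a Riemann surface from Puiseux expansions.

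**Step 1: Branches.** A *normal germ* is a real analytic germ at $0$ of the form
$$\beta(w)=(p_0+\sigma w^k,\chi(w)),\qquad p_0\in(0,1),\quad\sigma=\pm1,\quad k\ge1,$$
such that $k$ and the positive exponents occurring in $\chi$ have greatest common divisor $1$. A *branch* is a normal germ up to the substitution $w\mapsto-w$. Its *center* is $\beta(0)$. We need two facts.

(a) *Every analytic germ into $(0,1)\times\mathbb R$ with nonconstant first coordinate factors as $\beta\circ\tau$, where $\beta$ is normal and $\tau$ is real analytic and vanishes at the base point.*

Choose an analytic local parameter $u$ in which the first coordinate is $p_0+\sigma u^n$. Let $d$ be the greatest common divisor of $n$ and the positive exponents in the second coordinate. Then take $\tau=u^d$.

(b) *If normal germs satisfy $\beta(w_n)=\tilde\beta(\tilde w_n)$, where $w_n,\tilde w_n\to0$ and $w_n\ne0$, then they define the same branch.*

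Their centers agree by continuity, so $\tilde w_n\ne0$. After taking a subsequence and reflecting the parameters, assume $w_n,\tilde w_n>0$. Then $\sigma=\tilde\sigma$ and $w_n^k=\tilde w_n^{\tilde k}$. Write $w_n=x_n^{\tilde k}$ and $\tilde w_n=x_n^k$. The identity theorem gives $\chi(x^{\tilde k})=\tilde\chi(x^k)$. The greatest common divisor of $k\tilde k$ and the positive exponents of this series is $\tilde k$ when computed on the left, and $k$ when computed on the right. Hence $k=\tilde k$ and $\chi=\tilde\chi$.

By (b), the branch in (a) is unique. Write $[\gamma]_r$ for the branch of $\gamma$ at $r$.

**Step 2: The manifold of branches.** Let $M$ be the set of all branches. Each normal germ $\beta$ is injective on a small interval around $0$. For odd $k$, this follows from its first coordinate. For even $k$, the series $\chi$ has an odd exponent, so $\chi(w)\ne\chi(-w)$ for small $w\ne0$.

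On such an interval, $j_\beta(w)=[\beta]_w$ is an injection into $M$. If a curve $\eta$ factors locally as $\beta\circ\tau$ as in (a), uniqueness of branches gives, locally,
$$[\eta]_r=j_\beta(\tau(r)).\tag{4}$$

Suppose $j_\beta(w_0)=j_{\tilde\beta}(\tilde w_0)$, and represent this branch by $\beta_0$. Locally, $\beta=\beta_0\circ\tau$ and $\tilde\beta=\beta_0\circ\tilde\tau$. Both $\tau$ and $\tilde\tau$ are continuous and injective, hence local homeomorphisms. By Equation (4), $j_\beta=j_{\tilde\beta}\circ\tilde\tau^{-1}\circ\tau$ near $w_0$.

The maps $j_\beta$ are therefore compatible charts, making $M$ locally homeomorphic to $\mathbb R$. The center map is continuous. By Equation (4), so are the lifts $r\mapsto[\gamma]_r$ and $r\mapsto[\tilde\gamma]_r$.

The space $M$ is Hausdorff. If two branches cannot be separated, there are $w_n,\tilde w_n\to0$ with $j_\beta(w_n)=j_{\tilde\beta}(\tilde w_n)$. If $w_n\ne0$ infinitely often, (b) shows that the branches agree. Otherwise $w_n=0$ eventually. The first coordinates then force $\tilde w_n=0$, and again the branches agree.

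**Step 3: The two ends.** By (a) and (b), $[\gamma]_{r_*}=[\tilde\gamma]_{\tilde r_*}$. Cover the two lifted paths by countably many chart intervals, each meeting one of the paths. Their union $M_0$ is a connected, second countable, Hausdorff one-dimensional manifold without boundary. Every such manifold is homeomorphic to a circle or to $\mathbb R$ (Lee, 2011, Chapter 5).

Let $P:M_0\to(0,1)$ be the first coordinate of the center. Since $\inf P=0$, the space $M_0$ is not compact. We may therefore identify it with $\mathbb R$.

As $r\to+\infty$, we have $P([\gamma]_r)\to1$, so the lift eventually leaves every compact set. By continuity, it tends to one end $e$ of $M_0$. By the intermediate value theorem, the lift of every half-line $[R,\infty)$ contains a neighborhood of $e$. Hence the center map tends to $(1,\theta(\gamma))$ at $e$.

The same reasoning for $r\to-\infty$ gives an end at which $P\to0$, which must be the other end. Thus $e$ is the only end at which $P\to1$. Applying the argument to $\tilde\gamma$ shows that the center map also tends to $(1,\theta(\tilde\gamma))$ at $e$. $\square$

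**Proof of (1).** Take two models with the same observed law, and fix a rational $y$. In the first model, form the curve in Equation (3) with $\mu$ the law of $(U,Y)$ given $C=c$ and $\phi=\mathbf 1\{Y\le y\}$. Form $\tilde\gamma$ likewise in the second. By Equation (1), for almost every $c$ and almost every $d$ given $c$,
$$\gamma(q(c,d))=\big(\rho(c,d),\ \mathbb P(Y\le y,S=1\mid C=c,D=d)\big)=\tilde\gamma(\tilde q(c,d)).$$

The response rates attained on any set of conditional probability one are dense in their support. Assumption 3.3 therefore supplies the common points required by Lemma B.1. So the models agree on $\mathbb P(Y\le y\mid C)$ for every rational $y$.

Equation (1) now gives the same law of $(X,D,T,Y)$. Its part on $\{S=1\}$ is observed, and its part on $\{S=0\}$ follows by subtraction.

**Proof of (2).** By part (1) and Equation (2), two candidate causal means satisfy $\mathbb E[f(T,X)-\tilde f(T,X)\mid X,Z]=0$. Completeness makes them equal.

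**Proof of (3).** Part (1) identifies the left side of
$$\mathbb P(Y\le y,T=1\mid X=x,Z=z)=\int\nu((-\infty,y]\mid u,x,1)\,G_0(q_0(x,z);u,x)\,d\mathbb P(u\mid x).$$
Repeat the proof of (1) with $G_0$, the law of $U$ given $X=x$, and $\phi(u)=\nu((-\infty,y]\mid u,x,1)$. The endpoint $\theta$ is the interventional distribution function for $t=1$. For $t=0$, use the family $1-G_0(-r;u,x)$ and the index $-q_0$. $\square$

### B.2 Proof of Theorem 3.6

The following lemma reproduces a sequence of selection probabilities using a population of a different total mass $w$.

**Lemma B.2.** *Let $q_1>q_2>\cdots$ tend to $-\infty$. There is a sequence $q_1'>q_2'>\cdots$ such that, for every $h\in\mathbb R$ and every $w\ge(1+\operatorname{expit}(q_1+h))/2$, some probability measure $\Lambda$ on $\mathbb R$ satisfies*
$$w\int\operatorname{expit}(q_j'+h')\,d\Lambda(h')=\operatorname{expit}(q_j+h)\qquad(j\ge1).$$
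*The sequence $(q_j')$ depends only on $(q_j)$, and all choices are measurable in their inputs.*

*Proof.* Put $q_0=+\infty$, let $\lambda$ be the standard logistic density, and define
$$\Delta_j=\int_{q_{j+1}}^{q_j}\lambda(r+h)\,dr,\qquad\omega_j^\pm=\int_{q_{j+1}}^{q_j}e^{\pm|r|}\,dr.$$
Since $|\lambda'|\le\lambda$, we have $\omega_j^-\lambda(h)\le\Delta_j\le\omega_j^+\lambda(h)$. For $n\ge1$, set
$$R_n=\max_{1\le k\le n+1,\ 0\le j\le n+1}\frac{\omega_k^+}{\omega_j^-},\qquad\epsilon_n=\frac{2^{-n-4}}{R_n},\qquad\ell_n=-\log\epsilon_n.$$
Then $1\le R_n<\infty$. For the indices in this maximum, $\Delta_k/\Delta_j\le R_n$ for every $h$.

Define $q_1'=0$ and $q_{n+1}'=q_n'-2\ell_n$. Let $I_n=(q_{n+1}',q_n']$, with midpoint $\mu_n$. For a standard logistic variable $\xi$ and $j,k\ge1$, put $A_{jk}=\mathbb P(\mu_k+\xi\in I_j)$. Symmetry and the bound $\mathbb P(\xi>a)\le e^{-a}$ give
$$|A_{jj}-1|\le2\epsilon_j,\qquad A_{jk}\le\epsilon_k\ \ (k>j),\qquad A_{jk}\le\epsilon_{j-1}\ \ (k<j).$$
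Consequently,
$$\sum_k|A_{jk}-\mathbf 1\{j=k\}|\frac{\Delta_k}{\Delta_j}\le2^{-j-3}+2^{-j-4}+(j-1)2^{-j-3}\le\frac18.$$
Thus $A$ is invertible on the Banach space with norm $\|x\|=\sup_{j\ge1}|x_j|/\Delta_j$. The Neumann series gives $\|A^{-1}-I\|\le1/7$ and $\|A^{-1}\|\le8/7$.

Set $\mu_0=\log(2w/\Delta_1)$ and $b_j=\mathbb P(\mu_0+\xi\in I_j)\le e^{q_j'-\mu_0}$. We have $e^{q_j'}\le\Delta_j/\Delta_1$. This is an equality for $j=1$, and follows from $e^{q_j'}\le\epsilon_{j-1}\le1/R_{j-1}$ for $j\ge2$. Hence $\|b\|\le1/(2w)$.

For $0\le\alpha\le w$, let $x(\alpha)=A^{-1}(\Delta-\alpha b)$, where $\Delta=(\Delta_j)_{j\ge1}$. Then $\|x(\alpha)-\Delta\|\le5/7$, so $0<x_k(\alpha)<2\Delta_k$. Summing the coordinates $j\ge i$ of $Ax(\alpha)+\alpha b=\Delta$ yields
$$\alpha\operatorname{expit}(q_i'-\mu_0)+\sum_{k\ge1}x_k(\alpha)\operatorname{expit}(q_i'-\mu_k)=\operatorname{expit}(q_i+h).\tag{5}$$

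It remains to make the total mass $W(\alpha)=\alpha+\sum_kx_k(\alpha)$ equal to $w$. This function is affine, and $W(w)>w$. Write $\pi=\operatorname{expit}(q_1+h)=1-\Delta_0$. Equation (5) with $i=1$ gives
$$W(0)-\pi=\sum_kx_k(0)\,\mathbb P(\mu_k+\xi>0)\le2\sum_k\Delta_k\epsilon_k\le\frac{\Delta_0}{8}.$$
Thus $W(0)<(1+\pi)/2\le w$, and a unique $\alpha\in(0,w)$ has $W(\alpha)=w$.

Let $\Lambda$ put mass $\alpha/w$ at $-\mu_0$ and mass $x_k(\alpha)/w$ at $-\mu_k$. Equation (5) proves the claim. Every quantity is given by a formula or a convergent series, which proves measurability. $\square$

We now construct a model with causal mean $f+\delta$, where $\delta$ vanishes outside the sparse pairs.

**Step 1: Listing the levels.** For sparse $(x,t)$, list the support of $q(x,t,V)$ in decreasing order as $q_1,q_2,\dots$. If the list is finite, extend it by repeatedly subtracting $1$. In either case $q_j\to-\infty$. The sparse set and this list are measurable, since they are obtained by countable operations on the distribution function of $q(x,t,V)$ at rational points.

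**Step 2: Shifting the outcome mean.** Fix $u$ and a sparse $(x,t)$, and suppress them. Put
$$k(y)=\frac{1-\operatorname{expit}(q_1+h(y))}{2},\qquad\kappa=\int k\,d\nu,\qquad\nu_0(dy)=\frac{k(y)}{\kappa}\,\nu(dy).$$
The probability measure $\nu_0$ is equivalent to $\nu$. Let $a_0$ be its mean.

Suppose $\nu_1\ll\nu$ is a probability measure with mean $a=a_0+\delta/\kappa$. Then $\nu'=\nu+\kappa(\nu_1-\nu_0)$ is a probability measure whose mean is that of $\nu$ plus $\delta$. Its density $w(y)$ with respect to $\nu$ is at least $1-k(y)$, as Lemma B.2 requires. We choose $\nu_1$ as follows.

*Unbounded noise.* For $\delta\ge0$, let $\nu_+$ be $\nu_0$ conditioned on $y>\max(a,0)$, with mean $a_+>a$. Take
$$\nu_1=(1-s)\nu_0+s\nu_+,\qquad s=\frac{a-a_0}{a_+-a_0}.$$
Since $sa_+=sa_0+\delta/\kappa$, we obtain $\int|y|\,d\nu'\le\int|y|\,d\nu+|\delta|$. Integrability is therefore preserved. The case $\delta<0$ is symmetric.

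*Bounded noise.* Here $k\ge k_0:=\operatorname{expit}(-1/\epsilon_0)/2$, so $\kappa\operatorname{Var}(\nu_0)\ge k_0\epsilon_0$. Take
$$\frac{d\nu_1}{d\nu_0}(y)=1+\frac{\delta\,(y-a_0)}{\kappa\operatorname{Var}(\nu_0)}.$$
This density is nonnegative whenever $|\delta|\le k_0\epsilon_0^2/2$.

**Step 3: Matching the observed law.** Keep the law of $(U,X,D,T)$. Let $U'=(U,N)$, where $N$ is an independent uniform variable on $(0,1)$. At nonsparse pairs, keep $\nu$, $q$, and $h$.

At sparse pairs, draw $Y$ from $\nu'$, independently of $N$, and replace each $q_j$ by $q_j'$. Define $h'(u,n,x,t,y)$ as the $n$-quantile of the measure $\Lambda$ supplied by Lemma B.2 for $h(y)$ and $w(y)$.

Integrating out $N$, on the event $q(X,T,V)=q_j$ we get
$$\begin{aligned}\mathbb P'(Y\in dy,S=1\mid U,X,D,T)&=w(y)\,\nu(dy)\int\operatorname{expit}(q_j'+h')\,d\Lambda(h')\\&=\operatorname{expit}(q_j+h(y))\,\nu(dy).\end{aligned}$$
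The observed law is unchanged. The independence conditions of Definition 2.4 hold by construction, and the new outcome kernel has mean $f(t,x)+\delta(t,x)+g(u,x)$. Hence the new model belongs to $\mathcal S$ and has causal mean $f+\delta$.

This proves the second assertion. If Assumption 3.3 fails, take $\delta$ to be a sufficiently small positive constant on the sparse set. This proves necessity under either noise condition. $\square$

### B.3 Proof of Theorem 3.7

We use Bézout's theorem for the product of two projective lines: distinct irreducible complex curves of bidegrees $(a,b)$ and $(a',b')$ have at most $ab'+a'b$ common points (Shafarevich, 2013, Chapter 4).

Take two observationally equivalent models in $\mathcal S_K$, and fix a cell $c=(x,t,z)$ outside a null set. Use the sum of their conditional outcome laws as a dominating measure. Let $a_u(y)$ be the density of $\mathbb P(U=u,Y\in\cdot\mid C=c)$, and put $b_u(y)=e^{-h(u,x,t,y)}$. Define
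$$R_y(s)=\sum_{u=1}^Ka_u(y)\frac{s}{s+b_u(y)},$$
and define $\tilde R_y$ likewise. The two outcome densities are $R_y(\infty)$ and $\tilde R_y(\infty)$.

For almost every $v$, the models give the same measure $\mathbb P(Y\in\cdot,S=1\mid C=c,V=v)$. Choose $2K^2$ such values $v_j$ with distinct response rates. Put $s_j=e^{q(x,t,v_j)}$ and $\tilde s_j=e^{\tilde q(x,t,v_j)}$. The pairs $(s_j,\tilde s_j)$ are distinct, and for almost every $y$,
$$R_y(s_j)=\tilde R_y(\tilde s_j)\qquad\text{for all }j.\tag{6}$$

Suppose the outcome laws differ. Since both have mass one, there are $y_1,y_2$ satisfying Equation (6) with
$$R_{y_1}(\infty)>\tilde R_{y_1}(\infty),\qquad R_{y_2}(\infty)<\tilde R_{y_2}(\infty).$$
By Equation (6), none of these four functions is identically zero. Each therefore has positive derivative on $[0,\infty)$. It follows that
$$\Gamma_i=\{(s,\tilde s)\in[0,\infty)^2:R_{y_i}(s)=\tilde R_{y_i}(\tilde s)\}$$
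is an analytic arc parametrized by the common value. The coordinate $\tilde s$ is unbounded on $\Gamma_1$ and bounded on $\Gamma_2$.

Clearing denominators gives a nonzero polynomial $F_i$, of degree at most $K$ in each variable, whose zero set in $[0,\infty)^2$ is $\Gamma_i$. By the identity theorem, some irreducible complex factor $F_i^*$ vanishes on all of $\Gamma_i$. If $F_1^*$ and $F_2^*$ were proportional, then $\Gamma_1\subseteq\Gamma_2$, which is impossible.

Bézout's theorem thus allows at most $2K^2$ common zeros. But the pairs $(s_j,\tilde s_j)$ and the origin provide $2K^2+1$. Hence the conditional outcome laws agree. The conclusions follow from Equations (1) and (2), as in Appendix B.1. $\square$

### B.4 Proof of Theorem 3.8

For a fixed treatment value $t$, write
$$s_v=e^{q(t,v)},\quad b_u(y)=e^{-h(u,t,y)},\quad a_u(y)=\nu(\{y\}\mid u,t),\quad A_{zu}=\mathbb P(U=u,T=t\mid Z=z).$$
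Let $B_u(y)$ be the vector with coordinates $B_{u,v}(y)=a_u(y)s_v/(s_v+b_u(y))$. Besides the law of $(Z,V)$, the observed law consists of the row sums of $A$ and the probabilities
$$\mathbb P(T=t,Y=y,S=1\mid Z=z,V=v)=\sum_uA_{zu}B_{u,v}(y),\tag{7}$$
for each $t$.

**Three levels suffice under a linear independence condition.** Retain three levels of $V$. Define quadratic forms on $\mathbb R^3$ by
$$\Phi(x)=x_1(x_3-x_2),\qquad\Psi(x)=x_3(x_2-x_1),$$
and use the same letters for their symmetric bilinear forms. Since $1/B_{u,v}(y)$ is affine in $1/s_v$,
$$\Phi(B_u(y))=\kappa\Psi(B_u(y)),\qquad\kappa=\frac{1/s_2-1/s_3}{1/s_1-1/s_2}.\tag{8}$$
Consider the following condition.

> **(LI)** The $K^2$ functions of $y$ given by $\Psi(B_u,B_w)$ for $u\le w$ and $\Phi(B_u,B_w)$ for $u<w$ are linearly independent.

Under (LI), the functions $B_u$ are linearly independent, as one sees by applying $\Psi$ to a relation $\sum_uc_uB_u=0$. Since $A$ has rank $K$, the observed functions of $(y,v)$ in Equation (7) span the same $K$-dimensional space.

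Take any competitor in $\mathcal S_K$. The span of its $K$ functions $\tilde B_u$ contains this space, so they form a basis of it. Its three values $\tilde s_v$ are distinct because the response rates are distinct. It therefore satisfies Equation (8) with some $\tilde\kappa$.

Write one of its basis elements as $\sum_uc_uB_u$. Then
$$(\kappa-\tilde\kappa)\sum_uc_u^2\Psi(B_u)+2\sum_{u<w}c_uc_w\big(\Phi(B_u,B_w)-\tilde\kappa\Psi(B_u,B_w)\big)=0.$$
By (LI), exactly one $c_u$ is nonzero, and $\tilde\kappa=\kappa$. After relabeling the competitor's classes, we have $\tilde B_u=c_uB_u$ with $c_u>0$. Equation (7) then gives $\tilde A_{zu}=A_{zu}/c_u$.

The equality $\tilde\kappa=\kappa$ means that $1/s_v=\tau+\alpha/\tilde s_v$ for constants $\tau,\alpha$. View both sides of $1/\tilde B_{u,v}=1/(c_uB_{u,v})$ as affine functions of $1/\tilde s_v$. Comparing intercepts gives
$$\tilde a_u(y)=\frac{c_ua_u(y)}{1+\tau b_u(y)},$$
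with positive denominators. Equality of the row sums of $A$ and $\tilde A$ now reads
$$\sum_uA_{zu}\sum_y\frac{a_u(y)}{1+\tau b_u(y)}=\sum_uA_{zu}\sum_ya_u(y).$$
Since every $b_u(y)$ is positive, $\tau=0$. Hence $c_u=1$, $\tilde a_u=a_u$, and $\tilde A=A$. If (LI) holds for both values of $t$, the law of $(Z,T,Y)$ is identified, and Equation (2) identifies $f$.

**The condition is generic.** Put $\pi(b)=(s_v/(s_v+b))_{v=1}^3$. Let $\psi(b_1,\dots,b_K)$ list the $K^2$ expressions in (LI), with $\pi(b_u)$ in place of $B_u$.

Its coordinates are linearly independent on $(0,\infty)^K$. Indeed, take a linear relation and send all variables except $b_u$ to infinity. As $\pi(\infty)=0$ and $\Psi(\pi(b_u))\ne0$, each diagonal coefficient vanishes. Next send all variables except $b_u,b_w$ to infinity. What remains is a combination of $\Phi$ and $\Psi$ that vanishes on all pairs $(\pi(b_u),\pi(b_w))$. The vectors $\pi(b)$ span $\mathbb R^3$, because their coordinates have distinct poles. Since $\Phi$ and $\Psi$ are linearly independent, both coefficients vanish.

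The values of $\psi$ therefore span $\mathbb R^{K^2}$. At each $y$, the vector of expressions in (LI) is $\psi(b_1(y),\dots,b_K(y))$ multiplied by an invertible diagonal matrix with entries $a_u(y)a_w(y)$. We can thus choose $h$ successively at $K^2$ outcome values so that these vectors are independent.

Their determinant is a nonzero real analytic function of $h$. Its zero set is closed and has measure zero, which proves (1).

**Two levels do not suffice.** Keep $q$ fixed, and restore the index $t$ where needed. The vector $(1/B_{u,1},1/B_{u,2})$ is an invertible linear function of $(1/a_u,b_u/a_u)$. Hence $(a,b)\mapsto(as_v/(s_v+b))_{v=1,2}$ is a diffeomorphism from $(0,\infty)^2$ onto an open set. The first coordinate of its inverse is
$$\varphi_t(x)=\left(\frac{\ell_1}{x_1}+\frac{\ell_2}{x_2}\right)^{-1},\qquad\ell_1=\frac{s_1}{s_1-s_2},\quad\ell_2=\frac{s_2}{s_2-s_1}.$$
Its derivative at $B_w$ in the direction $B_u$ is
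$$a_u\sum_{v=1}^2\ell_v\frac{(1+b_w/s_v)^2}{1+b_u/s_v}=a_u-E_{wu},\qquad E_{wu}=\frac{a_u(b_w-b_u)^2}{(s_1+b_u)(s_2+b_u)}.\tag{9}$$

Fix a class $w$. For small $c=(c_u)_{u\ne w}$, independent of $(t,y)$, define
$$\tilde B_w=B_w+\sum_{u\ne w}c_u(B_u-B_w),\qquad\tilde a_w(t,y)=\varphi_t(\tilde B_w(t,y)),$$
and
$$F_w(c)=\Big(\sum_y\tilde a_w(0,y),\ \sum_y\tilde a_w(1,y),\ \sum_yy\,[\tilde a_w(1,y)-\tilde a_w(0,y)]\Big).$$
Write $\beta=f(1)-f(0)$, so that $F_w(0)=(1,1,\beta)$. By homogeneity and Equation (9), column $u$ of the Jacobian at zero is
$$-\Big(\sum_yE_{wu}(0,y),\ \sum_yE_{wu}(1,y),\ \sum_yy\,[E_{wu}(1,y)-E_{wu}(0,y)]\Big).$$

Since $K\ge4$, there are three classes other than $w$. Take outcome values $y_1\ne y_2$. Choose $h$ so that the functions $b_u$ of these classes differ from $b_w$ exactly at $(t,y)=(0,y_1)$, $(1,y_1)$, and $(1,y_2)$, respectively. The corresponding columns are nonzero multiples of the independent vectors
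$$(1,0,-y_1),\qquad(0,1,y_1),\qquad(0,1,y_2).$$
A $3\times3$ minor is therefore a nonzero analytic function of $h$. Outside a closed null set, all $K$ maps $F_w$ are submersions at zero.

For every sufficiently small $\delta$, we can now solve $F_w(c^{(w)})=(1,1,\beta+\delta)$ for each $w$, with $c^{(w)}\to0$ as $\delta\to0$. Each $\tilde a_w(t,\cdot)$ is a probability mass function, and every class has treatment effect $\beta+\delta$. The diffeomorphism above supplies positive $\tilde b_w$, and hence $\tilde h$.

Stacking the classes gives $\tilde B=HB$ in both treatment arms, where $H$ is close to the identity and has row sums one. Define $\tilde A^t=A^tH^{-1}$. For small $\delta$, its entries are positive. It has the same row sums as $A^t$, and it preserves Equation (7). Finally, $\tilde A^0+\tilde A^1=(A^0+A^1)H^{-1}$ has identical rows, so the new latent class is independent of $Z$.

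Generating $V$ independently as before gives a model in $\mathcal S_K$ with the same observed law and treatment effect $\beta+\delta$. This proves (2). $\square$
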